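# A Short Convergence Proof for Dual-Augmented Block Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual-augmented block minimization, due to Yen, Lin and Lin, solves regularized *Empirical Risk Minimization (ERM)* while holding one block of data in memory. Its main guarantee concerns the inner loop, a randomized dual *Block Coordinate Descent (BCD)*. This loop converges linearly if the loss is smooth, or if the loss is polyhedral and the regularizer is polyhedral or smooth, and sublinearly otherwise. In this paper we give a short proof of all cases from textbook convex analysis. The dual gap is a supremum over primal points, and each case follows by substituting a suitable point. No conjugate is computed, and the two polyhedral cases become one. We also recover the overall complexity of the method, and correct one case of the theorem on its outer loop.

## 1 Introduction

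When a training set exceeds the available memory, a solver must make good use of each block it reads from disk. Yu et al. [15] did this for linear SVM by minimizing the dual objective over one block of samples at a time. Yen, Lin and Lin [14] extended the approach to general convex ERM by placing it inside a proximal-point loop. Their main result [14, Theorem 2] bounds the number of block steps needed to solve each proximal sub-problem.

The difficult case is a polyhedral loss, for which the dual need not be strongly convex. The proof in [14] lifts the dual to the epigraphs of the conjugate functions and describes the lifted solution set by a lemma of Wang and Lin [13]. It then applies Hoffman's bound [6] and splits into two cases according to which residual is larger. This argument is written out for polyhedral regularizers. The smooth-loss case and the passage to high probability are quoted from Richtárik and Takáč [10].

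Later work offers a cleaner route: prove that the dual grows quadratically away from its solution set, then apply a short descent argument such as those of [7, 8]. Growth for a strongly convex function of a linear map, plus a linear term, on a polyhedron is derived from Hoffman's bound in [2, 9]. Drusvyatskiy and Lewis [3, Section 4] derive more general results from linear regularity and the growth of piecewise linear-quadratic functions. To use either approach here, one must first establish the structure of the conjugates, which differs between the two kinds of regularizer.

The work closest to ours in method is that of Gidel, Pedregosa and Lacoste-Julien [4] and Necoara and Fercoq [8], who study a smooth objective with set constraints under Slater-type conditions. They bound the dual gap from below by moving along a segment from the primal optimum, and our inequality (13) is that idea; see [8, Lemma 1]. In [8] it is followed by a decomposition of the dual solution set, a compactness argument, and an extension from a neighborhood to a level set.

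In this paper we observe that those further steps are unnecessary for polyhedral losses. We linearize the smooth part of the primal objective and restrict the primal variable to a cube. The dual gap then becomes a maximum of finitely many affine functions, *with the same zeros as before*. Such a function grows linearly away from its zeros, because it has only finitely many subdifferentials. This last fact is a form of Hoffman's bound, and we include its standard few-line proof by penalization (cf. [1]). The resulting argument needs no conjugate calculus, no lifting, no description of the solution set and no comparison of residuals. The descent step follows [10] and is also proved in full.

For completeness we treat the outer loop too, by classical arguments [5, 12]. One case of [14, Theorem 3], the linear rate for strictly convex smooth functions, is false as stated. We give a counterexample and a corrected hypothesis.

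## 2 Problem Setup

Given $p\times d$ matrices $\Phi_1,\dots,\Phi_N$, the regularized ERM problem is

$$
\min_{w\in\mathbb R^d}\ F(w)=R(w)+\sum_{n=1}^N L_n(\Phi_nw)=R(w)+L(\Phi w), \tag{1}
$$

where $\Phi$ stacks the $\Phi_n$ and $L(\xi)=\sum_nL_n(\xi_n)$. The functions $R$ and $L_n$ are closed, proper and convex, and $F$ is finite somewhere. Norms are Euclidean for vectors and spectral for matrices.

**Definition 1 (Strong Convexity).** *A function $f$ is $m$-strongly convex, for $m>0$, if $f-\frac m2\|\cdot\|^2$ is convex.*

A closed proper function of this kind has a unique minimizer $\bar x$, and $f(x)\ge f(\bar x)+\frac m2\|x-\bar x\|^2$.

**Definition 2 (Smoothness).** *A real-valued differentiable convex function $f$ is $M$-smooth, for $M>0$, if $f(x+u)\le f(x)+\langle\nabla f(x),u\rangle+\frac M2\|u\|^2$ for all $x,u$.*

**Definition 3 (Polyhedral Function).** *A function is polyhedral if it equals $\max_i\{\langle a_i,x\rangle-b_i\}$ on a nonempty set $\{x:\langle a'_j,x\rangle\le b'_j\text{ for all }j\}$ and $+\infty$ elsewhere, with finitely many indices $i,j$.*

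We use two textbook facts about subdifferentials. First, at a point of its domain, a polyhedral function has subdifferential

$$
\operatorname{conv}\{a_i:i\in I\}+\operatorname{cone}\{a'_j:j\in J\}, \tag{2}
$$

where $I$ and $J$ are the active indices. Second, the *sum rule* $\partial\sum_if_i=\sum_i\partial f_i$ holds for proper convex functions whenever some point lies in the domain of each polyhedral $f_i$ and in the relative interior of the domain of every other $f_i$ [11, Theorem 23.8].

Losses in ERM are normally real-valued, and then no further assumption is needed. We also allow the value $+\infty$. In that event, outside case (ii) of Theorem 1 below, we assume that

$$
L\text{ is finite near }\Phi\hat w\text{ for some }\hat w\in\operatorname{dom}R. \tag{3}
$$

Real-valued losses satisfy (3) automatically. Appendix-B shows that the theorem fails for arbitrary infinite-valued losses.

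## 3 Dual-Augmented Block Minimization

### 3.1 Algorithm

Fix $\eta>0$. At the current center $w^t$, the method of [14] approximates

$$
\operatorname{prox}(w^t)=\arg\min_w\ \tilde R(w)+L(\Phi w),\qquad \tilde R(w)=R(w)+\frac1{2\eta}\|w-w^t\|^2 .
$$

Put $z=(w,\xi)$, $H(z)=\tilde R(w)+L(\xi)$ and $Az=\xi-\Phi w$. The sub-problem is to minimize $H(z)$ subject to $Az=0$. Its solution is $z^*=(w^*,\Phi w^*)$, where $w^*=\operatorname{prox}(w^t)$. Its dual objective, called $\tilde F^*$ in [14], is

$$
D(\alpha)=\sup_z\{\langle\alpha,Az\rangle-H(z)\}=\tilde R^*(-\Phi^T\alpha)+\sum_{n=1}^NL_n^*(\alpha_n), \tag{4}
$$

where a star on a function denotes its convex conjugate. Let $w(\alpha)$ be the minimizer of $\tilde R(w)+\langle\alpha,\Phi w\rangle$.

**Algorithm 1** (Dual-Augmented Block Minimization [14])

1. Partition the samples into blocks $B_1,\dots,B_K$. Set $w^0=0$ and choose $\alpha$ with $L^*(\alpha)<\infty$.
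2. For $t=0,1,\dots$:
   - Repeat $S$ times: pick a block $k$ uniformly and independently, and minimize $D$ over $\alpha_{B_k}$.
   - Set $w^{t+1}=w(\alpha)$, and keep $\alpha$ for the next round.

If the vector $\Phi^T\alpha$ is maintained, each block step reads only the data of its own block.

### 3.2 Analysis

Fix one round, with inner iterates $\alpha^0,\alpha^1,\dots$. Write $\Delta(\alpha)=D(\alpha)-\inf D$ and $\Delta_0=\Delta(\alpha^0)$. The following contains [14, Theorem 2].

**Theorem 1 (BCD Convergence).** *There is a constant $c>0$ such that, for all $\epsilon>0$ and $\rho\in(0,1)$,*

$$
\Pr[\Delta(\alpha^s)\le\epsilon]\ge1-\rho\quad\text{whenever}\quad s\ge\frac{cK}{\epsilon}\log\frac{\Delta_0}{\rho\epsilon}. \tag{5}
$$

*Suppose moreover that (i) every $L_n$ is smooth, or (ii) each of $R,L_1,\dots,L_N$ is the sum of a smooth function and a polyhedral function. Then there is a constant $\beta>0$ such that, for all such $\epsilon$ and $\rho$,*

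$$
\Pr[\Delta(\alpha^s)\le\epsilon]\ge1-\rho\quad\text{whenever}\quad s\ge\beta K\log\frac{\Delta_0}{\rho\epsilon}. \tag{6}
$$

Either summand in (ii) may be zero, so (ii) includes a polyhedral loss with a polyhedral or smooth regularizer. The constants depend on the partition only through a positive number $\Lambda\ge\eta\max_k\|\Phi_{B_k}\|^2$, where $\Phi_{B_k}$ stacks the matrices of block $k$.

The next theorem concerns the exact outer iterates $v^0=w^0$, $v^{t+1}=\operatorname{prox}(v^t)$.

**Theorem 2 (Proximal Point Convergence).** *Suppose $F$ attains its minimum $F_{opt}$, and let $r_0$ be the distance from $v^0$ to the set of minimizers. Then, for $t\ge1$,*

$$
F(v^{t+1})-F_{opt}\le F(v^t)-F_{opt}\le r_0^2/(2\eta t).
$$

*If (i) $R$ is strongly convex on every ball, or (ii) $R$ and all $L_n$ are polyhedral, then $F(v^{t+1})-F_{opt}\le\omega e^{-t/\tau}$ for some constants $\tau,\omega>0$.*

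Since $r_0$ is at most the diameter of the initial level set, this gives [14, Theorem 3], with (i) in place of "strictly convex and smooth". Appendix-B shows that a change is necessary. The two loops combine as follows.

**Theorem 3 (Overall Complexity).** *Let $R$ and the $L_n$ be real-valued and satisfy (i) or (ii) of Theorem 1, and suppose $F$ attains its minimum. Let $\epsilon,\rho\in(0,\frac12)$, and let $T\ge1$ satisfy $F(v^T)-F_{opt}\le\epsilon/2$. Then $S=O(K\log\frac T{\rho\epsilon})$ steps per round suffice for Algorithm 1 to reach $F(w^T)-F_{opt}\le\epsilon$ with probability at least $1-\rho$.*

For fixed $\rho$, the total is $O(K\epsilon^{-1}\log(1/\epsilon))$ block steps. It is $O(K\log^2(1/\epsilon))$ when the linear rate of Theorem 2 applies. These are the totals stated in [14].

### 3.3 Solving Block Sub-Problems Inexactly

As in [14], exact block minimization is not required. It is enough that each step achieve a fixed fraction $\theta\in(0,1]$ of the decrease given by one proximal-gradient step of size $1/\Lambda$ on the chosen block. We prove Theorem 1 in this generality. Exact minimization has $\theta=1$.

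## 4 Appendix-A. Convergence Analysis

### 4.1 Convergence of Randomized Block Coordinate Descent

We begin with strong duality. The point $z^*$ minimizes $H$ plus the indicator of $\ker A$, and the sum rule applies to this sum. Indeed, in case (ii) all summands are real-valued or polyhedral. Under (3), moving $\hat w$ slightly into the relative interior of $\operatorname{dom}R$ shows that $\ker A$ meets the relative interior of $\operatorname{dom}H$.

Hence $A^T\alpha\in\partial H(z^*)$ for some $\alpha$, and this $\alpha$ has $D(\alpha)=-H(z^*)$. Taking $z=z^*$ in (4) gives $D\ge-H(z^*)$ everywhere. So the closed set $\mathcal S=\{\Delta=0\}$ is nonempty, and

$$
\Delta(\alpha)=\sup_z\ \{\langle\alpha,Az\rangle-H(z)+H(z^*)\}. \tag{7}
$$

The first lemma reduces every case of the theorem to a bound on the distance to $\mathcal S$. Its comparison point and truncation come from [10].

**Lemma 1 (From Distance to Rate).** *Suppose $\operatorname{dist}(\alpha,\mathcal S)^2\le\Gamma\Delta(\alpha)$ whenever $\epsilon<\Delta(\alpha)\le\Delta_0$. Then $\Pr[\Delta(\alpha^s)>\epsilon]\le\rho$ for*

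$$
s\ge\frac{2K(1+\Lambda\Gamma)}{\theta}\log\frac{\Delta_0}{\rho\epsilon}.
$$

*Proof.* Let $\alpha$ be the current iterate, $w=w(\alpha)$, and $f(\alpha)=\tilde R^*(-\Phi^T\alpha)$. By strong convexity,

$$
\tilde R(w+u)+\langle\alpha,\Phi(w+u)\rangle\ge-f(\alpha)+\frac{\|u\|^2}{2\eta}\qquad\text{for all }u, \tag{8}
$$

with equality at $u=0$. Adding $\langle\delta,\Phi(w+u)\rangle$ and minimizing over $u$ gives

$$
0\le f(\alpha+\delta)-f(\alpha)+\langle\Phi w,\delta\rangle\le\frac\eta2\|\Phi^T\delta\|^2 . \tag{9}
$$

By the right inequality, adding $\delta_{B_k}$ to block $k$ changes $D$ by at most

$$
m_k(\delta_{B_k})=\sum_{n\in B_k}\Big(L_n^*(\alpha_n+\delta_n)-L_n^*(\alpha_n)-\langle\Phi_nw,\delta_n\rangle+\frac\Lambda2\|\delta_n\|^2\Big).
$$

The proximal-gradient step minimizes $m_k$, so the step actually taken changes $D$ by at most $\theta\min m_k\le0$. Average over $k$ and use the left inequality of (9). For every $\delta$, the next iterate $\alpha^+$ satisfies

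$$
\mathbb E\Delta(\alpha^+)-\Delta(\alpha)\le\frac\theta K\Big(\Delta(\alpha+\delta)-\Delta(\alpha)+\frac\Lambda2\|\delta\|^2\Big). \tag{10}
$$

Suppose $\Delta(\alpha)>\epsilon$. Take $\delta=a(\bar\alpha-\alpha)$, where $\bar\alpha$ is the nearest point of $\mathcal S$ and $a=1/(1+\Lambda\Gamma)$. By convexity, the bracket in (10) is at most $(-a+\frac12\Lambda\Gamma a^2)\Delta(\alpha)\le-\frac a2\Delta(\alpha)$.

Let $X_s=\Delta(\alpha^s)$ if this exceeds $\epsilon$, and $X_s=0$ otherwise. Since the gap never increases, $\mathbb EX_{s+1}\le(1-\frac{\theta a}{2K})\mathbb EX_s$. Markov's inequality now gives $\Pr[\Delta(\alpha^s)>\epsilon]\le e^{-s\theta a/(2K)}\Delta_0/\epsilon$. □

**Lemma 2 (Linear Growth).** *If a polyhedral function $h$ is bounded below, then*

$$
\sigma\operatorname{dist}(x,\arg\min h)\le h(x)-\min h\qquad\text{for all }x,
$$

*where $\sigma>0$ depends only on the vectors $a_i,a'_j$ of Definition 3.*

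*Proof.* There are finitely many sets of the form (2), and they are closed. Choose $\sigma>0$ smaller than the distance from the origin to each of them that misses the origin. Given $x\in\operatorname{dom}h$, let $\bar x$ minimize the closed coercive function $h+\sigma\|\cdot-x\|$. By the sum rule, $\partial h(\bar x)$ contains a vector of norm at most $\sigma$, and therefore contains $0$. Thus $\bar x$ minimizes $h$, and $h(\bar x)+\sigma\|\bar x-x\|\le h(x)$. □

**Proof of Theorem 1.** The gap never increases, so we may assume $\epsilon<\Delta_0$. Then (6) implies (5) with $c=\beta\Delta_0$. It remains to find $\Gamma$ in each case, which we do by substituting points into (7).

**Case (i).** Let $L$ be $M$-smooth and $\bar\alpha=\nabla L(\Phi w^*)$. Substituting $z=z^*+(0,u)$ with $u=(\alpha-\bar\alpha)/M$ gives

$$
\Delta(\alpha)\ge\langle\alpha-\bar\alpha,u\rangle-\frac M2\|u\|^2=\frac{\|\alpha-\bar\alpha\|^2}{2M}.
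$$

As $\mathcal S$ is nonempty, it equals $\{\bar\alpha\}$. Lemma 1 with $\Gamma=2M$ gives (6).

**Case (ii).** Write $H=g+P$, where $P$ is polyhedral and $g$ is $M$-smooth and includes the proximal term. Take a closed cube $Q$ with $z^*$ in its interior, and put $C=\frac M2\operatorname{diam}(Q)^2$. Define

$$
\hat H(z)=g(z^*)+\langle\nabla g(z^*),z-z^*\rangle+P(z)\ \le\ H(z), \tag{11}
$$

$$
h(\alpha)=\max_{z\in Q}\ \{\langle\alpha,Az\rangle-\hat H(z)+H(z^*)\}\ \ge\ 0. \tag{12}
$$

*The function $h$ is polyhedral.* The set $Q\cap\operatorname{dom}P$ is a finite union of polytopes on each of which $P$ is affine. The maximum in (12) is attained at one of their vertices $z_i$. So $h$ is a maximum of finitely many affine functions, with slopes $Az_i$.

*The gap controls $h$.* Let $z$ attain the maximum in (12), and put $z_\lambda=z^*+\lambda(z-z^*)$ for $\lambda\in(0,1]$. Then $Az_\lambda=\lambda Az$. Smoothness of $g$ and convexity of $\hat H$ give

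$$
H(z_\lambda)\le\hat H(z_\lambda)+C\lambda^2\le H(z^*)+\lambda\big(\hat H(z)-H(z^*)\big)+C\lambda^2 .
$$

Substituting $z_\lambda$ into (7) yields

$$
\Delta(\alpha)\ge\lambda h(\alpha)-C\lambda^2. \tag{13}
$$

For finite $\Delta=\Delta(\alpha)$, take $\lambda=\sqrt{\Delta/(\Delta+C)}$, or let $\lambda\to0$ if $\Delta=0$. This gives

$$
h(\alpha)^2\le4\Delta(\alpha)\big(\Delta(\alpha)+C\big). \tag{14}
$$

*The zeros of $h$ are exactly $\mathcal S$.* By (14), $h$ vanishes on $\mathcal S$. Conversely, suppose $h(\alpha)=0$. Then $z^*$ is a local, hence global, maximizer of the concave function in braces in (12). Since $\hat H\le H$, formula (7) gives $\Delta(\alpha)=0$.

Lemma 2 and (14) now show that, whenever $\Delta(\alpha)\le\Delta_0$,

$$
\sigma^2\operatorname{dist}(\alpha,\mathcal S)^2\le h(\alpha)^2\le4(\Delta_0+C)\,\Delta(\alpha).
$$

Lemma 1 with $\Gamma=4(\Delta_0+C)/\sigma^2$ gives (6).

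**Remaining case.** By (3), $L$ is bounded on a closed ball of some radius $\nu>0$ about $\Phi\hat w$. Substituting $z=(\hat w,\Phi\hat w+u)$ and maximizing over $\|u\|\le\nu$ gives $\Delta(\alpha)\ge\nu\|\alpha\|-C_0$ for a constant $C_0$. So the set $\{\Delta\le\Delta_0\}$, which contains $\mathcal S$, has finite diameter $\ell$. Lemma 1 applies with $\Gamma=\ell^2/\epsilon$. Since $1<\Delta_0/\epsilon$, we obtain (5) with $c=2(\Delta_0+\Lambda\ell^2)/\theta$. □

This completes the proof of the main theorem.

### 4.2 Convergence of the Proximal-Point Method

**Proof of Theorem 2.** Let $e_t=F(v^t)-F_{opt}$, and let $r_t$ be the distance from $v^t$ to the minimizers of $F$. The function $F+\frac1{2\eta}\|\cdot-v^t\|^2$ is $\frac1\eta$-strongly convex with minimizer $v^{t+1}$. Comparing $v^{t+1}$ with $v^t$ gives $e_{t+1}\le e_t$. Comparing it with the minimizer of $F$ nearest to $v^t$ gives

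$$
2\eta e_{t+1}+r_{t+1}^2\le r_t^2. \tag{15}
$$

Summing yields $2\eta te_t\le r_0^2$.

In both special cases there is $\gamma>0$ with $r_t^2\le\gamma e_t$ for all $t\ge1$. In case (i), the iterates stay in a ball about the unique minimizer, and $F$ is strongly convex there. In case (ii), Lemma 2 applied to $F$ gives $\sigma^2r_t^2\le e_t^2\le e_1e_t$. Hence (15) gives $r_{t+1}^2\le r_t^2/(1+2\eta/\gamma)$, and

$$
e_{t+1}\le\frac{r_t^2}{2\eta}\le\frac{r_0^2}{2\eta}\Big(1+\frac{2\eta}\gamma\Big)^{-t}.\qquad\square
$$

**Proof of Theorem 3.** Let $\mathcal B$ be the closed ball of radius $r_0+1$ about the minimizer nearest to $w^0$. Let $G\ge1$ be a Lipschitz constant of $F$ on $\mathcal B$, and put $\epsilon_0=\epsilon/(2GT)$. Call a round *successful* if it ends with $\Delta(\alpha)\le\epsilon_0^2/(2\eta)$.

Substituting $z=(w(\alpha),\Phi w^*)$ into (7) and using (8) gives $\Delta(\alpha)\ge\|w(\alpha)-w^*\|^2/(2\eta)$. A successful round therefore has $\|w^{t+1}-\operatorname{prox}(w^t)\|\le\epsilon_0$. The proximal map is 1-Lipschitz [12] and fixes every minimizer. So, as in [14, Theorem 4], after $t\le T$ successful rounds

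$$
\|w^t-v^t\|\le t\epsilon_0\le1,
$$

and $v^t$, $w^t$ and $\operatorname{prox}(w^t)$ all lie in $\mathcal B$. If all $T$ rounds succeed, then $F(w^T)-F_{opt}\le\epsilon/2+GT\epsilon_0=\epsilon$.

It remains to bound $\Delta_0$ and $\beta$ uniformly while all earlier rounds have succeeded. Put $y=w^{t+1}-w^t$. Inequality (8) at the end of round $t$, together with $\|u+y\|^2\le2\|u\|^2+2\|y\|^2$, shows that moving the center to $w^{t+1}$ raises $D(\alpha)$ by at most $\|y\|^2/\eta$. For every center in $\mathcal B$, the value $-\min D=H(z^*)$ lies between $F_{opt}$ and $\max_{\mathcal B}F$. Thus each round after the first starts with

$$
\Delta_0\le\frac1{2\eta}+\frac{\operatorname{diam}(\mathcal B)^2}{\eta}+\max_{\mathcal B}F-F_{opt}.
$$

In case (i), $\beta$ is already independent of the round. In case (ii), use a single cube $Q$ whose interior contains $\{(w,\Phi w):w\in\mathcal B\}$. Then $C$, the slopes $Az_i$, and hence $\sigma$ are the same in every round, so $\beta$ is bounded. Apply Theorem 1 to each round, conditionally on the past, with accuracy $\epsilon_0^2/(2\eta)$ and failure probability $\rho/T$. A union bound finishes the proof. □

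## 5 Appendix-B. Counterexamples

### 5.1 Strict Convexity in the Outer Loop

Let $\phi(x)=x^2-\log(1+x^2)$. Its derivative $2x^3/(1+x^2)$ is strictly increasing, and $0\le\phi''\le3$. So $\phi$ is strictly convex and smooth. Take $N=d=p=1$, $\Phi_1=1$ and $R(w)=L_1(w)=\phi(1-w)$, so that $F_{opt}=0$.

The numbers $x_t=1-v^t$ satisfy $x_0=1$ and

$$
x_t=x_{t+1}+\frac{4\eta x_{t+1}^3}{1+x_{t+1}^2}.
$$

They are positive and decrease to $0$, so $x_{t+1}/x_t\to1$. Since $F(v^t)\sim x_t^4$, we get $F(v^t)^{1/t}\to1$. No bound of the form $\omega e^{-t/\tau}$ can hold, contrary to case (i) of [14, Theorem 3].

### 5.2 Arbitrary Infinite-Valued Losses

Take $N=K=d=p=2$, $\Phi_1=\Phi_2=I$, $\eta=1$, center $0$ and $R(x,y)=-x$. Let $L_1$ and $L_2$ be the indicators of $\{y\ge x^2\}$ and $\{y\le0\}$. Then

$$
D(\alpha)=\tfrac12\|(1,0)-\alpha_1-\alpha_2\|^2+L_1^*(\alpha_1)+L_2^*(\alpha_2)\ge0 .
$$

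At $\alpha_1=(1,-m)$, $\alpha_2=(0,m)$ with $m>0$, its value is $1/(4m)$. Hence $\inf D=0$. Substituting $w=\xi_2=(x,0)$ and $\xi_1=(x,x^2)$ into (4) gives

$$
D(\alpha)\ge\max_x\big\{x-(\|\alpha\|+\tfrac12)x^2\big\}=\frac1{4\|\alpha\|+2}.
$$

Start from $\alpha^0=0$, where $D=\frac12$. Since $D$ is 1-strongly convex in each block, the squared lengths of the exact block steps sum to at most $1$. Therefore $\|\alpha^s\|\le\sqrt s$, and $D(\alpha^s)\ge1/(4\sqrt s+2)$ for every sequence of blocks. This rules out (5), so some condition such as (3) is necessary once general losses may take the value $+\infty$.
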